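# Moving-weight maps with a prescribed response: exact inversion and sharp noise limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lombardi & Schneider (2003) computed the average and the covariance of a moving-weight map when the measurement locations form a non-homogeneous Poisson process. We prove the converse of their result for the average, without the Poisson hypothesis. For any point process with a two-point correlation function $\xi>-1$, the passage from the weight to the effective weight is one-to-one up to scale, and its range is described exactly by the void probabilities. For Poisson locations the effective weight determines the map itself, with a universal Hölder estimate of optimal exponent $1/2$. We also show that the measurement-noise covariance, at any separation and density, is at most twice the known lower limit. The factor two is optimal, and the same upper bound holds for samples of fixed size and for determinantal processes.

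## 1. Introduction

Maps of extinction, shear or peculiar velocity are built from measurements at the positions of stars and galaxies. The observer has no control over these positions, but does choose the weights with which the measurements are combined. It is therefore natural to ask which beams can be obtained by this choice, and how much noise comes with a given beam.

Let $X$ be the random set of locations in a field $\Omega\subset\mathbb R^d$. The moving-weight estimate of a field $f$ at a point $A$ is

$$\tilde f_A=\sum_{x\in X}p_A(x)\hat f(x),\qquad p_A(x)=\frac{w_A(x)}{W_A},\qquad W_A=\sum_{x\in X}w_A(x).\tag{1}$$

Lombardi & Schneider (2001, 2002) found its first two moments for uniform Poisson locations. Their third paper (2003, hereafter LS) covers variable densities and finite fields. The average map is $f$ smoothed with an *effective weight* $w_{\rm eff}$, which depends non-linearly on $w$. LS derive several necessary properties of $w_{\rm eff}$, but do not determine which functions occur or whether $w$ can be recovered. They bound the measurement noise from below by the overlap of two effective weights, and from above by the largest variance of a single measurement.

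We work under the following hypotheses.

1. Given $X$, the errors $\hat f(x)-f(x)$ are uncorrelated, with mean zero and variance $\sigma^2(x)$. The functions $f$ and $\sigma$ are bounded.
2. $X$ is a simple point process with intensity $d\mu=\rho(x)\,dx$, finite on bounded sets. It has a two-point correlation function, that is, a finite function $\xi$ such that for all $F\ge0$

$$\Big\langle\sum_{x\ne y\in X}F(x,y)\Big\rangle=\iint F(x,y)\,[1+\xi(x,y)]\,d\mu(x)\,d\mu(y).\tag{2}$$

Nothing is assumed about higher correlations, and the field may be infinite. We go beyond LS in three ways.

- (*i*) Their formula for the average becomes a bijection between weights, up to scale, and an explicit convex set of kernels, even for clustered locations (Theorem 1).
- (*ii*) Their lower limit on the noise covariance is matched by an upper limit within the optimal factor two (Theorem 2).
- (*iii*) For Poisson locations the inversion is stable, with a constant independent of the field, the density and the weights (Sect. 3.1.3).

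Several ingredients have precedents. Lombardi (2002) defined the kernels of general linear interpolators, allowing for clustering. Moment formulae for normalized sums over general point processes follow from Palm calculus (see Beraha et al. 2023), and we claim no novelty for Eqs. (4)–(7). Condition (8) is the inequality of Artstein (1983) for selections of random sets; see also Border (1991) and, for two independent points, Thörnblad (2016).

The closest predecessors of Theorem 1 concern a *finite* set of alternatives. They are due to Zermelo (1929), Joe (1988) and Aldous & Kolesnik (2018) for paired comparisons, and to Azrieli & Rehbeck (2022) for Luce's choice rule with random menus. The finite statement does not carry over automatically: on a continuum it is false without Eq. (2), as we show in Sect. 3.1.4.

Section 2 derives the two theorems. Section 3 develops their consequences and tests their hypotheses, and Sect. 4 gives a summary. Appendix A verifies the hypothesis of Theorem 2 for three families of processes.

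## 2. Main results

### 2.1. Correlated locations

All sets and functions are Borel, and null sets refer to $\mu$. We write $\|\cdot\|$ for the norm of $L^1(\mu)$, and drop the index $A$ when only one point of the map is involved. Put

$$H(U)=\Pr(X\cap U\ne\emptyset).$$

Note that $H(U)=0$ exactly when $\mu(U)=0$.

A *weight* is a function $w:\Omega\to[0,\infty)$ with $W<\infty$ almost surely. Its *support* is $S=\{w>0\}$, and $P=1-H(S)$ is the probability that $W=0$. In that event we set $p=0$ and $\tilde f=0$. We abbreviate $p(U)=\sum_{x\in X\cap U}p(x)$.

The reduced Palm average $\langle\cdot\rangle_x$ is the average over the *other* locations, given a location at $x$. It is defined by

$$\Big\langle\sum_{x\in X}F(x,X\setminus\{x\})\Big\rangle=\int\langle F(x,X)\rangle_x\,d\mu(x).\tag{3}$$

The average $\langle\cdot\rangle_{xy}$ is defined likewise from the pair measure (2). For a function $0\le a\le1$ let $G[a]=\langle\prod_{y\in X}a(y)\rangle$, and let $G_x$ and $G_{xy}$ be the corresponding Palm averages.

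Write $a=e^{-sw_A}$ and $b=e^{-tw_B}$. Inserting $1/W=\int_0^\infty e^{-sW}ds$ in Eq. (1) gives $\langle\tilde f_A\rangle=\int fk_A\,d\mu$, with the *kernel*

$$k_A(x)=k[w_A](x)=\Big\langle\frac{w_A(x)}{w_A(x)+W_A}\Big\rangle_x=w_A(x)\int_0^\infty a(x)\,G_x[a]\,ds.\tag{4}$$

Separating equal and distinct locations gives

$$\langle\tilde f_A\tilde f_B\rangle=\int(\sigma^2+f^2)\,\tau\,d\mu+\iint f(x)f(y)\,\tau_2(x,y)\,[1+\xi(x,y)]\,d\mu(x)\,d\mu(y),\tag{5}$$

$$\tau(x)=w_A(x)w_B(x)\int_0^\infty\!\!\int_0^\infty(ab)(x)\,G_x[ab]\,ds\,dt,\tag{6}$$

$$\tau_2(x,y)=w_A(x)w_B(y)\int_0^\infty\!\!\int_0^\infty(ab)(x)\,(ab)(y)\,G_{xy}[ab]\,ds\,dt.\tag{7}$$

For a Poisson process $G_x=G_{xy}=G$ and $G[a]=\exp\int(a-1)\,d\mu$, and we recover Eqs. (15)–(18) and (23)–(29) of LS. Those authors discard configurations for which the map is undefined. In their notation, therefore,

$$k=(1-P)\,w_{\rm eff},\qquad T_\sigma=\nu\int\sigma^2\tau\,d\mu,\qquad \nu^{-1}=\Pr(W_AW_B>0).$$

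Any linear interpolator $\sum_{x\in X}u(x;X)\hat f(x)$ with $\langle\sum|u|\rangle<\infty$ likewise has a kernel, $k(x)=\langle u(x;X\cup\{x\})\rangle_x$. We call the interpolator *positive on $S$* if its coefficients are non-negative, vanish outside $S$, and sum to one whenever $X$ meets $S$. The total coefficient of a set $U$ is then at most one, and is zero if $X$ misses $U$. Hence

$$q(U)\equiv\int_Uk\,d\mu\le H(U)\quad\text{for all }U\subset S,\qquad q(S)=H(S).\tag{8}$$

Call $U\subset S$ *proper* if neither $U$ nor $S\setminus U$ is null. Call $S$ *linked* if, for every proper $U$, the process meets both $U$ and $S\setminus U$ with positive probability. By Eq. (2), every set is linked when $\xi>-1$ almost everywhere.

For moving weights, $p(U)<1$ whenever $X$ meets $S\setminus U$. So on a linked support the kernel $k[w]$ also satisfies

$$q(U)<H(U)\quad\text{for every proper }U\subset S.\tag{9}$$

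We now show in three steps that these necessary conditions are sufficient. Fix a function $k\ge0$ that satisfies Eq. (8) and whose support $S=\{k>0\}$ is not null.

### 2.2. Approximate inversion

Fix $0<\lambda<1$. We use a damped and truncated form of Zermelo's iteration. Start from $w_0=0$ and set

$$D_n(x)=\Big\langle\frac1{1+w_n(x)+W_n}\Big\rangle_x,\qquad w_{n+1}(x)=\mathbf 1_{\{|x|\le n+1\}}\min\Big\{n+1,\ \frac{\lambda k(x)}{D_n(x)}\Big\}.\tag{10}$$

Each $W_n$ is finite, so $D_n>0$. By induction $w_n$ increases and $D_n$ decreases with $n$. In particular $w_nD_n\le w_{n+1}D_n\le\lambda k$, and Eq. (3) gives

$$\Big\langle\sum_{x\in X\cap U}\frac{w_n(x)}{1+W_n}\Big\rangle\le\lambda\,q(U)\qquad(U\subset S).\tag{11}$$

Let $w=\lim w_n$ and $W=\lim W_n=\sum_{x\in X}w(x)$. We must show that both are finite.

Let $I=\{w=\infty\}$, and let $L\subset S$ be bounded. On the event $W=\infty$, the sum of $w_n(x)/(1+W_n)$ over all locations tends to one. The finitely many locations in $L\setminus I$ contribute a vanishing amount. Fatou's lemma and Eq. (11) therefore give

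$$\Pr(W=\infty)\le\lambda\,q\big(I\cup(S\setminus L)\big).$$

Letting $L$ increase to $S$ and using Eq. (8), we find

$$H(I)\le\Pr(W=\infty)\le\lambda\,q(I)\le\lambda H(I).$$

Since $\lambda<1$, all these terms vanish. After a change on a null set, $w$ is thus a weight. Its support is $S$, because $D_n\le1$ implies $w\ge\lambda k$.

The limit of Eq. (10) reads

$$\lambda k(x)=\Big\langle\frac{w(x)}{1+w(x)+W}\Big\rangle_x\le k[w](x).$$

Both $k$ and $k[w]$ have integral $H(S)$. Hence

$$\|k[w]-k\|=2\int(k-k[w])_+\,d\mu\le2(1-\lambda).\tag{12}$$

### 2.3. Comparison of two weights

Let $w$ and $w'$ be weights with support $S$, and let $r=w/w'$. For locations $x,y\in X\cap S$, the quantity

$$\Delta(x,y)=p(x)p'(y)-p'(x)p(y)$$

has the sign of $r(x)-r(y)$. For every $U\subset S$,

$$p(U)-p'(U)=\sum_{x\in X\cap U}\ \sum_{y\in X\cap(S\setminus U)}\Delta(x,y).\tag{13}$$

Applying this to the set of locations with $p>p'$ shows that $\sum|p-p'|\le2\sum_{x,y}\Delta(x,y)_+$.

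Divide $S$ into sets $U_1,\dots,U_m$ such that $r(x)\ge r(y)$ whenever $x\in U_i$, $y\in U_j$ and $i<j$. By splitting level sets of $r$ if necessary, we can give these sets equal mass under any prescribed finite measure without atoms.

For $U=U_1\cup\dots\cup U_i$, every term of Eq. (13) is non-negative. The average of the sum is $\int_U(k[w]-k[w'])\,d\mu$, which is at most $\frac12\|k[w]-k[w']\|$. A pair with $\Delta>0$ either occurs in one of these $m-1$ sums or lies within a single $U_i$. Consequently

$$\Big\langle\sum_{x\in X}|p-p'|\Big\rangle\le(m-1)\,\|k[w]-k[w']\|+2\langle R\rangle,\qquad R=\sum_{i=1}^m\ \sum_{x\ne y\in X\cap U_i}p(x)p'(y).\tag{14}$$

Now let $w_j$ be any sequence of weights with support $S$ such that $\|k[w_j]-k\|\to0$. Equation (12) provides one. We claim that the coefficients $p_j$ form a Cauchy sequence for the norm $\langle\sum|\cdot|\rangle$.

Given $\eta>0$, choose a bounded $L\subset S$ with $q(S\setminus L)<\eta$. Let $N_L$ be the number of locations in $L$, and choose $n_0$ with $\Pr(N_L>n_0)<\eta$. The measure

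$$\Lambda(E)=\Big\langle\mathbf 1_{\{N_L\le n_0\}}\sum_{x\ne y\in X\cap L}\mathbf 1_E(x,y)\Big\rangle$$

is finite. It is absolutely continuous with respect to $q\otimes q$, by Eq. (2) and the positivity of $k$ on $S$. Hence there is an $m$ such that $(q\otimes q)(E)\le1/m$ implies $\Lambda(E)<\eta$.

Take the $U_i$ of equal $q$-mass. Whatever the two weights are, the set $\bigcup_iU_i\times U_i$ then has $q\otimes q$-measure at most $1/m$. Since $R\le1$, it follows that

$$\langle R\rangle\le\langle p(S\setminus L)\rangle+\langle p'(S\setminus L)\rangle+2\eta.$$

For any two sufficiently late members of the sequence this is at most $4\eta$. As $m$ is fixed, Eq. (14) proves the claim.

The limit $p$ is an interpolator that is positive on $S$ and has kernel $k$. Interlacing two sequences shows that it does not depend on the sequence chosen.

### 2.4. Exact inversion

Assume in addition that $S$ is linked and that Eq. (9) holds. We show that the limit $p$ has the form (1).

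Pass to a subsequence along which $\sum|p_j-p|\to0$ almost surely. For $x,y\in S$, write $x\preceq y$ if $w_j(x)/w_j(y)$ has a finite limit. This relation is deterministic, Borel and transitive. Since $w_j(x)/w_j(y)=p_j(x)/p_j(y)$ at the locations, almost surely

$$x,y\in X\cap S,\quad p(y)>0\qquad\Longrightarrow\qquad x\preceq y.\tag{15}$$

Call $U\subset S$ an *upper set* if $x\in U$ and $x\preceq y$ imply $y\in U$. If $X$ meets an upper set $U$, then by Eq. (15) every location with $p>0$ lies in $U$, so that $p(U)=1$. Thus $q(U)=H(U)$, and by Eq. (9) $U$ is null or has null complement in $S$.

For each $z\in S$, both $\{y:z\preceq y\}$ and the complement of $\{y:y\preceq z\}$ are upper sets. All sections of the relation, in either direction, are therefore null or of full measure. By Fubini's theorem, its indicator agrees almost everywhere with a function of $x$ alone, and also with a function of $y$ alone. It is thus almost everywhere constant.

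The constant is not zero. Indeed, since $S$ is linked, it contains at least two locations with positive probability. Equation (15) then supplies distinct locations with $x\preceq y$, and by Eq. (2) this is impossible for a $\mu\otimes\mu$-null relation.

We can therefore choose $z$ such that $x\preceq z$ and $z\preceq x$ for almost all $x\in S$. The function

$$w(x)=\lim_j\frac{w_j(x)}{w_j(z)}$$

is finite and positive almost everywhere on $S$, and so almost surely at all locations in $S$. Set it to one on the exceptional set and to zero outside $S$.

If $X$ meets $S$, pick a location $y$ with $p(y)>0$. Then $p(x)=p(y)\,w(x)/w(y)$ for all $x\in X$. Summing over $x$ gives $W=w(y)/p(y)<\infty$, and hence $p=w/W$. Thus $w$ is a weight and $k[w]=k$.

For uniqueness, suppose that $k[w']=k[w]$. By Eq. (4) the two supports agree up to a null set. For $U=\{x\in S:w(x)/w'(x)>c\}$, the left side of Eq. (13) has average zero, while every term on the right is strictly positive. So $X$ almost never meets both $U$ and $S\setminus U$, and $U$ is not proper. This holds for every $c$, so $w/w'$ is constant almost everywhere on $S$.

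### 2.5. Average map

Sections 2.1–2.4 prove the following.

**Theorem 1.** *Let $X$ satisfy hypothesis 2, and let $k\ge0$ have a non-null support $S$.*

*(a) The following are equivalent:*

- *$k$ satisfies Eq. (8);*
- *$k$ is the kernel of an interpolator that is positive on $S$;*
- *$k$ is the $L^1(\mu)$ limit of the kernels of a sequence of weights with support $S$.*

*Along every such sequence the coefficients $p_j$ converge, in the norm $\langle\sum|\cdot|\rangle$, to an interpolator that depends only on $k$.*

*(b) Let $S$ be linked, as it is whenever $\xi>-1$. There is a weight $w$ with $\langle\tilde f\rangle=\int fk\,d\mu$ for all bounded $f$ if and only if*

$$\int_Sk\,d\mu=H(S)\qquad\text{and}\qquad\int_Uk\,d\mu<H(U)\ \text{ for every proper }U\subset S.$$

*This weight is unique up to a constant factor and a null set.*

### 2.6. Two-point correlation function

Let $w_A$ and $w_B$ be arbitrary weights, with supports $S_A$ and $S_B$. Put

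$$T_{AB}=\Big\langle\sum_{x\in X}p_A(x)p_B(x)\Big\rangle=\int\tau\,d\mu,\qquad K_{AB}=\int k_Ak_B\,d\mu,\qquad P_{AB}=1-H(S_A\cup S_B).$$

For constant $\sigma$, the covariance due to measurement errors is $\sigma^2T_{AB}$.

We call $X$ *weakly repulsive* if, for almost every $x$ and all functions $a,b:\Omega\to[0,1]$,

$$G[a]\le G_x[a],\qquad G_x[ab]\,G_x[a+b-ab]\le G_x[a]\,G_x[b].\tag{16}$$

Poisson processes, independent samples of fixed size, and determinantal processes all have this property (Appendix A).

We use the familiar representation of ratios $w/W$ by exponential clocks. Give each location $y$ two independent exponential times $s_y$ and $t_y$, with rates $w_A(y)$ and $w_B(y)$. A zero rate gives an infinite time. The triples $z=(x,s,t)$ with both times finite have intensity

$$d\omega(z)=w_A(x)w_B(x)\,e^{-sw_A(x)-tw_B(x)}\,d\mu(x)\,ds\,dt.$$

Write $z'<z$ if $s'<s$ and $t'<t$. With $a=e^{-sw_A}$ and $b=e^{-tw_B}$ as before, define

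$$h(z)=G_x[ab],\qquad v(z)=G_x[a+b-ab].$$

These are Palm probabilities:

- $h(z)$ is the probability that $z$ is a *double winner*, meaning that every other location has $s_y>s$ and $t_y>t$.
- $v(z)$ is the probability that $z$ is *unbeaten*, meaning that no other location has both $s_y<s$ and $t_y<t$.

Equations (4), (6) and (16) give

$$T_{AB}=\int h\,d\omega,\qquad K'\equiv\int hv\,d\omega\le\int G_x[a]\,G_x[b]\,d\omega=K_{AB}.\tag{17}$$

Note that $K'\le T_{AB}\le1$. We need two counting inequalities.

First, $\sum_y(1-e^{-sw_A(y)})\le sW_A<\infty$, so by the Borel–Cantelli lemma only finitely many $s_y$ lie below any bound. If the rectangle $(0,s)\times(0,t)$ contains some pairs of times, it therefore contains an unbeaten one, namely the pair with the smallest $s_y$. The probability that the rectangle is occupied is thus at most the mean number of unbeaten pairs in it. With the first condition of Eq. (16),

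$$1-v(z)\le1-G[a+b-ab]\le\int_{z'<z}v(z')\,d\omega(z').\tag{18}$$

The same argument for the whole quadrant gives $\int v\,d\omega\ge H(S_A\cap S_B)$.

Second, there is at most one double winner. If it exists and exceeds $z'$, then all locations have $s_y>s'$ and $t_y>t'$, and $X$ meets $S_A\cup S_B$. Hence

$$\int_{z>z'}h(z)\,d\omega(z)\le G[e^{-s'w_A-t'w_B}]-P_{AB}\le h(z')-P_{AB}.\tag{19}$$

We now use Eq. (18), exchange the integrations, and use Eq. (19):

$$\begin{aligned}T_{AB}-K'=\int h\,(1-v)\,d\omega&\le\iint_{z'<z}h(z)\,v(z')\,d\omega(z')\,d\omega(z)\\&\le\int v\,(h-P_{AB})\,d\omega\le K'-P_{AB}\,H(S_A\cap S_B).\end{aligned}$$

Together with $K'\le K_{AB}$, this proves Eq. (20) below.

To test this bound, let $X$ be Poisson, let $S$ be any non-null set, and put $\bar N=\mu(S)$ and $P=e^{-\bar N}$. The function $\alpha(x)=\mu\{y\in S:|y|<|x|\}$ carries $\mu$ on $S$ to Lebesgue measure on $(0,\bar N)$. Take $w_A=w_B=e^{-\alpha/\varepsilon}\mathbf 1_S$.

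As $\varepsilon\to0$, the coefficients concentrate almost surely on the location with the smallest $\alpha$. Hence $T_{AA}\to1-P$ and $k\to e^{-\alpha}\mathbf 1_S$ in $L^1(\mu)$. Since $k\le1$, we also have $K_{AA}\to(1-P^2)/2$. Thus $2K_{AA}-P(1-P)$ tends to $1-P$ as well. We have shown:

**Theorem 2.** *If $X$ is weakly repulsive, then for all weights $w_A$ and $w_B$*

$$T_{AB}\le2\int k_Ak_B\,d\mu-P_{AB}\,H(S_A\cap S_B).\tag{20}$$

*For every Poisson process and every non-null $S$, equality is approached by weights $w_A=w_B$ with support $S$. In particular, the factor $2$ cannot be reduced.*

## 3. Properties

### 3.1. Average map

#### 3.1.1. Poisson locations

In the setting of LS we have $H(U)=1-e^{-\mu(U)}$. Let $k^*$ be the decreasing rearrangement of an integrable $k$ with respect to $\mu$, defined on $(0,\bar N)$ with $\bar N=\mu(S)\le\infty$.

Among sets of finite measure $n$, the maximum of $q$ is attained and equals $\int_0^nk^*$. For proper sets of infinite measure, Eq. (9) follows from the normalization. So $k$ is the kernel of a weight if and only if

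$$\int_0^nk^*(t)\,dt<1-e^{-n}\quad(0<n<\bar N),\qquad\int_0^{\bar N}k^*(t)\,dt=1-e^{-\bar N}.\tag{21}$$

The limits $P\le k\le1$ on $S$, found in Eqs. (37) and (39) of LS, follow from the two ends of this range of $n$.

#### 3.1.2. Gaussian beams

Let $\Omega=\mathbb R^2$ and $\xi>-1$. Suppose that $H(U)\ge1-e^{-\rho_0|U|}$ for all $U$, where $|U|$ is the area. This holds for any Poisson process with $\rho\ge\rho_0$. It also holds for a Neyman–Scott process whose non-empty clusters have density $\rho_0$, because one member taken from each cluster gives a Poisson process of that density.

Let $\phi$ be the normalized circular Gaussian of dispersion $\ell$ centred on $A$, and take $k=\phi/\rho$. At fixed area, centred discs maximize $\int_U\phi\,dx$, so

$$q(U)\le1-e^{-|U|/(2\pi\ell^2)}.$$

Moreover $q(U)<1$ for every proper $U$. Theorem 1 therefore applies whenever

$$2\pi\rho_0\ell^2>1.\tag{22}$$

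In that case there are weights for which the average map is *exactly* the Gaussian convolution of $f$ at every point, despite density gradients and clustering. For a uniform Poisson process of density $\rho_0$, testing Eq. (9) on discs shows that Eq. (22) is also necessary.

#### 3.1.3. Stability

Let $X$ be Poisson, and let $w$ and $w'$ have the same support. Apply Eq. (7) to this pair of weights. Since $G[ab]\le G[a]^{1/2}G[b]^{1/2}$, we have $\tau_2(x,y)\le\kappa(x)\kappa'(y)$, where $\kappa$ and $\kappa'$ are the kernels of $w$ and $w'$ at the density $\rho/2$. Each of these has $\mu$-integral at most $2$.

In Eq. (14), choose the sets $U_i$ of equal mass under $\kappa\,d\mu$. Then $\langle R\rangle\le4/m$. Put $\delta=\|k[w]-k[w']\|$ and take $m=\lceil\sqrt{8/\delta}\,\rceil$, or let $m\to\infty$ if $\delta=0$. We obtain

$$\Big\langle\sum_{x\in X}|p(x)-p'(x)|\Big\rangle\le\sqrt{32\,\|k[w]-k[w']\|}.\tag{23}$$

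Two weights with nearly the same *average* response thus give nearly the same map on a typical *individual* data set.

The exponent $1/2$ is optimal. Take $\Omega=(0,\infty)$, $\rho=1$ and $w_\varepsilon=e^{-x/\varepsilon}$ with $\varepsilon$ small. With $\gamma$ Euler's constant,

$$Q(s)\equiv\ln G[e^{-sw_\varepsilon}]=-\varepsilon\int_0^s\frac{1-e^{-t}}t\,dt\le-\varepsilon(\gamma+\ln s).$$

Equation (4) then gives

$$k[w_\varepsilon](x)\le e^{-\gamma\varepsilon}\,\Gamma(1-\varepsilon)\,e^{-x}=[1+O(\varepsilon^2)]\,e^{-x}.$$

Both $k[w_\varepsilon]$ and $e^{-x}$ have unit integral, so $\|k[w_\varepsilon]-e^{-x}\|=O(\varepsilon^2)$.

On the other hand $sQ''=-Q'-\varepsilon e^{-s}$, and Eq. (6) gives

$$\Big\langle\sum p^2\Big\rangle=\int_0^\infty sQ''e^Q\,ds=1-\varepsilon\int_0^\infty e^{-s+Q(s)}\,ds=1-\varepsilon+o(\varepsilon).$$

Now compare $w_\varepsilon$ with $w_{2\varepsilon}$, and use $|\sum p^2-\sum p'^2|\le2\sum|p-p'|$. The left side of Eq. (23) is at least $\varepsilon/2+o(\varepsilon)$, while the kernels differ by $O(\varepsilon^2)$.

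#### 3.1.4. Singular pair correlations

Theorem 1(b) fails without Eq. (2). On the circle $\mathbb R/\mathbb Z$ let $X=\{Z,Z+\beta\}$, with $Z$ uniform and $\beta$ irrational. The circle is linked, because rotation by $\beta$ is ergodic.

Put $g(x)=x^2$ on $[0,1)$, and give the two locations the coefficients $g(Z)$ and $1-g(Z)$. Both are almost surely positive, so the kernel

$$k(x)=\tfrac12\,[g(x)+1-g(x-\beta)]$$

satisfies Eqs. (8) and (9).

Suppose that $k=k[w]$, and let $\bar g(x)=w(x)/[w(x)+w(x+\beta)]$. Then $\bar g-g$ is invariant under the rotation, and hence constant. The constant is zero, since $0\le\bar g\le1$ and $g$ has essential range $[0,1]$. Therefore

$$\ln w(x)-\ln w(x+\beta)=\ln\frac{x^2}{1-x^2}.$$

The right side is integrable, with mean $-2\ln2$. By the ergodic theorem, $n^{-1}[\ln w(x)-\ln w(x+n\beta)]\to-2\ln2$ almost everywhere. But the same expression tends to zero in measure, because the distribution of $\ln w(x+n\beta)$ does not depend on $n$. This is a contradiction.

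### 3.2. Two-point correlation function

#### 3.2.1. Measurement noise

For Poisson locations $G[ab]\ge G[a]\,G[b]$, so $\tau\ge k_Ak_B$ pointwise. This is the origin of the lower limit in Eq. (51) of LS. Combined with Theorem 2, it gives

$$K_{AB}\le T_{AB}\le2K_{AB}\tag{24}$$

at every separation and density. In particular, the noise correlation decays with distance exactly as fast as the overlap of the two kernels.

For variable errors, Theorem 2 bounds the integral of the non-negative function $\tau-k_Ak_B$ by $K_{AB}$. Hence

$$\int\sigma^2k_Ak_B\,d\mu\le\frac{T_\sigma}\nu\le\int(\sigma^2+\sigma_{\max}^2)\,k_Ak_B\,d\mu.$$

The effective number of objects of LS is $\mathcal N_{\rm eff}=(1-P)/K_{AA}$. For $A=B$ and constant $\sigma$, Eqs. (20) and (24) give

$$\frac1{\mathcal N_{\rm eff}}\le\frac{T_\sigma}{\sigma^2}\le\frac2{\mathcal N_{\rm eff}}-P.\tag{25}$$

The upper limit in LS is $T_\sigma/\sigma^2\le1$, which does not decrease with the number of objects.

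#### 3.2.2. Poisson noise

Let $X$ be Poisson with $P_A=P_B=0$. The remaining part of the covariance is $T_{\rm P}=\operatorname{Cov}(F_A,F_B)$, where $F_A=\sum_{x\in X}p_A(x)f(x)$.

Write $\nabla_xF(X)=F(X\cup\{x\})-F(X)$. Let $X_\theta$ be obtained by keeping each location with probability $\theta$ and adding an independent Poisson process of density $(1-\theta)\rho$. For bounded functionals with $\int\langle(\nabla_xF)^2\rangle\,d\mu<\infty$, Last (2014, Theorem 8.1) gives

$$\operatorname{Cov}(F_A,F_B)=\int_0^1d\theta\int\big\langle\nabla_xF_A(X)\,\nabla_xF_B(X_\theta)\big\rangle\,d\mu(x).$$

Put $\operatorname{osc}f=\sup f-\inf f$. Directly from Eq. (1),

$$|\nabla_xF_A|\le\frac{w_A(x)}{w_A(x)+W_A}\operatorname{osc}f,$$

which also verifies the integrability condition. Furthermore,

$$\big\langle e^{-sW_A(X)-tW_B(X_\theta)}\big\rangle=G[ab]^\theta\,(G[a]\,G[b])^{1-\theta}\le G[ab].$$

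Writing the two denominators as Laplace integrals and comparing with Eq. (6), we find

$$|T_{\rm P}|\le(\operatorname{osc}f)^2\,T_{AB}\le2\,(\operatorname{osc}f)^2K_{AB}.$$

The overlap of the kernels therefore controls the whole covariance.

#### 3.2.3. Other interpolators

Let $\sigma$ be constant. By Eq. (3) and Jensen's inequality, any linear interpolator with kernel $k$ has measurement noise

$$\sigma^2\Big\langle\sum u^2\Big\rangle\ge\sigma^2\int k^2\,d\mu.$$

For weakly repulsive locations, moving weights thus have at most twice the measurement noise of *any* linear interpolator with the same average response, even one with signed or unnormalized coefficients.

In addition, by Theorem 1(a), moving weights reproduce the response of every positive interpolator to any desired accuracy. As the accuracy improves, their noise converges to at most twice the noise of that interpolator.

#### 3.2.4. Clustered locations

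Unlike Theorem 1, Theorem 2 does not extend to arbitrary clustering, even with a larger constant. Take $w=1$ on $[0,1]$, and let $X$ be Poisson with a density chosen at random to be $1$ or $n$, with equal probabilities. The kernel is constant, so $K_{AA}\le2/(1+n)$. However, $T_{AA}$ is at least the probability of having exactly one location, which exceeds $1/(2e)$.

## 4. Conclusion

We have determined which average responses the moving-weight estimator can produce. On a linked support they are exactly the normalized kernels that give each proper region less mass than its probability of containing a measurement. Each comes from a single weight, up to scale. This holds for any point process with a two-point correlation function, and can fail without one.

For Poisson locations the response also fixes the individual map, through the Hölder estimate (23), and fixes the measurement-noise covariance to within a factor two. Neither the exponent nor the factor can be improved.

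## Appendix A: Weakly repulsive processes

**Poisson processes.** Here $G_x[a]=G[a]=\exp\int(a-1)\,d\mu$, and both relations in Eq. (16) are equalities.

**Samples of fixed size.** Take $n$ independent locations with a common density, and denote the mean over that density by a bar. Then $G[a]=\bar a^{\,n}\le\bar a^{\,n-1}=G_x[a]$. With $c=\overline{ab}\le\min(\bar a,\bar b)$, the second condition follows from

$$\bar a\,\bar b-c\,(\bar a+\bar b-c)=(\bar a-c)(\bar b-c)\ge0.$$

**Determinantal processes.** Let the process have a continuous Hermitian kernel $J$ on $\mathbb R^d$, with $0\le J\le1$ as an operator. We use two results of Shirai & Takahashi (2003).

- If $0\le a\le1$ and $a=1$ outside a bounded set, then $G[a]=\det\big(1-\sqrt{1-a}\,J\sqrt{1-a}\big)$.
- For almost every $x$, the reduced Palm process is determinantal with kernel $J_x(y,z)=J(y,z)-J(y,x)J(x,z)/J(x,x)$.

Suppose first that $a=b=1$ outside a bounded set. Since $0\le J_x\le J$, monotonicity of the Fredholm determinant gives $G[a]\le G_x[a]$.

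For the second condition, define the non-negative operators

$$E=1-J_x^{1/2}(1-ab)J_x^{1/2},\qquad E_1=J_x^{1/2}\,a(1-b)\,J_x^{1/2},\qquad E_2=J_x^{1/2}\,b(1-a)\,J_x^{1/2}.$$

The condition then reads

$$\det E\,\det(E+E_1+E_2)\le\det(E+E_1)\,\det(E+E_2).$$

This is trivial if $\det E=0$. Otherwise $E$ is invertible, and

$$\frac{\det(E+E_1)}{\det E}=\det\big(1+E_1^{1/2}E^{-1}E_1^{1/2}\big).$$

The right side does not increase when $E$ is replaced by $E+E_2$, which proves the inequality.

For general $a$ and $b$, replace both by $1$ outside a ball and let the radius tend to infinity. All the functionals in Eq. (16) converge by bounded convergence.
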